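\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathptmx}
\usepackage{enumerate}
\usepackage[compress]{cite}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{asu}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\LARGE \bf
Reputation-Based Contracts for Two-Stage Crowdsensing with\\ Costly Verification: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We revisit the two-stage model of Dobakhshari, Naghizadeh, Liu, and Gupta, in which an operator pays a sensor a weighted average of his reputation scores and can verify his reports at a cost. As in their analysis, scores and effort costs are linear, and second-stage play does not depend on the first-stage outcome. They state two theorems: one names the optimal contract for a given weight, and the other says that instant payments are best.

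We give a short treatment of both by charging each payment to the stage at which it is earned. The second theorem then follows in a few lines, without its hypothesis on the verification cost. The first is false as stated. Under its hypotheses, we show that one of three explicit contracts is optimal, and we give a necessary and sufficient condition for the contract it names to be optimal.
\end{abstract}

\section{Introduction}

An operator who buys measurements from a self-interested sensor usually sees neither how hard he worked nor how accurate the result is. If she pays according to his report, he can shirk and then claim high accuracy (see, e.g.,~\cite{laf} for background on such incentive problems). She can check the report, but checking is costly, and she will do it only if a lie is likely enough.

The authors of~\cite{source} study whether reputation helps in this situation. In their two-stage contract, the sensor receives a score between $0$ and $h$ at each stage, plus a bonus $\gamma$ if he is verified and found honest. The second payment puts weight $\omega$ on the current score and $1-\omega$ on the previous one. Let $B$ be the cost of full effort, $\bar S$ its benefit, and $C$ the cost of verification. For $B>\sqrt{C\bar S}$, two theorems are stated:\footnote{Theorem numbers and all comments on~\cite{source} refer to its arXiv text.}
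\begin{enumerate}[(A)]
\item For a given $\omega$, the optimal parameters are $\gamma=0$ and $h=B/\omega$, with explicit efforts and mixing probabilities~\cite[Theorem~1]{source}.
\item The operator's payoff is maximized by \emph{instant payments}, i.e., by $\omega=1$~\cite[Theorem~2]{source}.
\end{enumerate}
The argument for (A), which also uses $B>C$, solves the game by backward induction, computes both players' total payoffs, differentiates them, and treats five cases for $h$. Its last step declares one case the best without carrying out the comparison, and this step is incorrect. Statement (B) is then deduced from (A). We know of no other proof of either statement, and of no earlier correction.

The ideas we use come from two lines of earlier work. The first concerns inspection games~\cite{avenhaus} and auditing without commitment~\cite{graetz,khalil}, where the inspector's incentive to check limits how honest the agent can be in equilibrium. In particular, the function $\phi$ and the mixing probabilities below are those of the textbook inspection game~\cite[Chapter~1]{ft}. The second shows that long-term contracts can often be replaced by short-term or stationary ones by changing the timing of payments~\cite{fhm,rey,levin}. We use an elementary form of that device. By contrast, in~\cite{stengel,kulpmann} the stages are linked through a limited stock of inspections, which is absent here. Our proofs do not rely on any result from these works or from~\cite{source}.

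Our contribution is a short solution of the design problem of~\cite{source}, for the history-independent equilibria considered there. One identity splits the game into two separate one-stage games. Statement (B) follows because instant payments can reproduce the better of the two stages twice. For a given $\omega>0$ and $B>\max\{C,\sqrt{C\bar S}\}$, the operator's payoff is nonincreasing in $h$ on each of three intervals, so a left endpoint is optimal. This replaces the backward induction, the two-stage payoff formulas, and the five cases.

We do not prove (A) as stated, because it is false: in every instance it fails for all sufficiently small $\omega$, and in some instances for every $\omega\in(0,1)$. We prove that $\gamma=0$ is optimal, that the efforts and probabilities in (A) are correct for $h=B/\omega$, and that for $0<\omega<1$ this $h$ is optimal exactly when inequality \eqref{eq:iff} below holds.

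Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} contains the results and the counterexamples, and Section~\ref{sec:conclusion} concludes. Two proofs are deferred to the Appendix.

\section{Model and preliminaries}\label{sec:model}

We use the model of~\cite{source}. An operator (she) and a sensor (he) interact at stages $k=1,2$. Effort $x\in[0,\bar x]$ costs the sensor $bx$, where $b,\bar x>0$. It gives the operator a benefit $S(x)$, where $S$ is continuous, increasing, and concave, with $S(0)=0$. At each stage, the players move simultaneously:
\begin{enumerate}[(i)]
\item With probability $q_k$ the sensor is truthful ($T$): he exerts an effort $x_k$ and reports it. Otherwise he is non-truthful ($NT$): he exerts no effort and reports $\bar x$, which is the most profitable lie.
\item With probability $p_k$ the operator verifies ($V$), at a cost $C>0$, and learns whether the report is true. Otherwise she does not verify ($NV$).
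\end{enumerate}

A contract is a triple $(\omega,h,\gamma)$ with $\omega\in[0,1]$ and $h,\gamma\ge0$. A report $z$ at stage $k$ earns the score $s_k=hz/\bar x$ if it is not verified, $s_k=hz/\bar x+\gamma$ if it is found true, and $s_k=0$ if it is found false. The payments are
\[
P_1=s_1,\qquad P_2=(1-\omega)s_1+\omega s_2 .
\]
At each stage, the sensor receives the payment less his effort cost. The operator receives the benefit less the payment and any verification cost. Both players weight the stages by $1$ and $\delta\in(0,1]$.

\begin{asu}\label{asu:eq}
As in~\cite{source}, play is described by numbers $(x_k,p_k,q_k)$, $k=1,2$, that do not depend on the realized history. They form an \emph{equilibrium} if each $x_k$ is an optimal effort for a truthful sensor and the players' strategies are mutual best responses. When there are several equilibria, the operator selects one.
\end{asu}

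The operator seeks the contract and equilibrium that maximize her expected payoff, subject to both expected payoffs being nonnegative.

\begin{remark}
The two participation constraints can be ignored in the maximization. The sensor secures a nonnegative payoff by playing $NT$, and the operator secures zero by choosing $h=\gamma=0$.
\end{remark}

Let $x^*$ maximize $S(x)-bx$ on $[0,\bar x]$. By concavity, any solution of $S'(x^*)=b$ in this interval does so. We write
\begin{gather*}
B=b\bar x,\qquad \bar S=S(\bar x),\qquad W=S(x^*)-bx^*\ge 0,\\
\pi=\Big(1-\frac CB\Big)W-C,\qquad \phi(H)=\Big(1-\frac CH\Big)\bar S-H .
\end{gather*}

\section{Main Results}\label{sec:main}

\subsection{Separating the two stages}

Put $a=1+(1-\omega)\delta$. Collecting the terms that contain each score gives
\begin{equation}\label{eq:split}
P_1+\delta P_2=a\,s_1+\delta\,\omega s_2 .
\end{equation}
Thus we may regard the sensor as being paid $as_1$ at the first stage and $\omega s_2$ at the second.

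Let $\Gamma(H,G)$ be the one-stage game in which the sensor is paid his score, with $H,G$ in place of $h,\gamma$. Its payoffs are shown in Table~\ref{t:game}. By \eqref{eq:split}, each player's total payoff is the payoff from $\Gamma(ah,a\gamma)$ plus $\delta$ times the payoff from $\Gamma(\omega h,\omega\gamma)$. Under Assumption~\ref{asu:eq} the opponent does not react to the first stage, so each player maximizes the two terms separately. Hence \emph{an equilibrium of the two-stage game is exactly a pair of equilibria, one of $\Gamma(ah,a\gamma)$ and one of $\Gamma(\omega h,\omega\gamma)$}.

\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|}
\multicolumn{1}{c}{} & \multicolumn{1}{c}{$V$} & \multicolumn{1}{c}{$NV$}\\ \cline{2-3}
$T$ & $r+G-bx$,\quad $S(x)-r-G-C$ & $r-bx$,\quad $S(x)-r$\\ \cline{2-3}
$NT$ & $0$,\quad $-C$ & $H$,\quad $-H$\\ \cline{2-3}
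\end{tabular}
\caption{The game $\Gamma(H,G)$, where $r=Hx/\bar x$. The sensor's payoff is listed first.}
\label{t:game}
\end{table*}

\subsection{Nash equilibria of one stage}

We need only the equilibrium that is best for the operator.

\begin{pro}\label{pro:stage}
Let $B>C$. In every equilibrium of $\Gamma(H,G)$, the operator's payoff is at most
\[
F(H)=\begin{cases}
-\min\{H,C\}, & H<B,\\
\pi, & H=B,\\
\phi(H), & H>B.
\end{cases}
\]
The bound is strict if $G>0$, $H\ge B$, and $W>0$. It is attained if $G=0$. For $H\ge B$, an equilibrium attaining it is
\begin{equation}\label{eq:pq}
p=\frac BH,\quad q=1-\frac CH,\quad
x=\begin{cases}x^*, & H=B,\\ \bar x, & H>B.\end{cases}
\end{equation}
\end{pro}
\begin{proof}
The proof is in the Appendix.
\end{proof}

\begin{remark}\label{rem:acc}
A stage with $H<B$ produces no effort. The operator still loses $\min\{H,C\}$, since she must either pay for a false report or verify it. In~\cite{source}, such a stage is instead counted at her outside option, zero. We call these two conventions the \emph{exact} and the \emph{zero} accounting. Every statement and proof below holds for both; under the zero accounting, set $F=0$ on $[0,B)$.\footnote{One could also count as zero the equilibria with no effort at $H=B$. The optimal payoffs below would not change: if $\pi\ge0$ these equilibria do not beat $\pi$, and if $\pi<0$ no stage is worth more than zero, by \eqref{eq:mono}.}
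\end{remark}

Suppose that $B>\max\{C,\sqrt{C\bar S}\}$. Then $\phi'(H)=C\bar S/H^2-1<0$ for $H\ge B$. Also, $\phi(B)=(1-C/B)(\bar S-B)-C\le\pi$, since $\bar S-B\le W$. Therefore,
\begin{equation}\label{eq:mono}
\begin{gathered}
F(0)=0,\quad F\text{ is nonincreasing on }[0,B),\\
F(B)=\pi,\quad F\text{ is strictly decreasing on }[B,\infty).
\end{gathered}
\end{equation}

\subsection{Optimal payment parameters}

We first fix the weight. The following is the corrected form of statement (A).

\begin{thm}\label{thm:fixed}
Let $B>\max\{C,\sqrt{C\bar S}\}$ and $0<\omega\le1$.
\begin{enumerate}[(i)]
\item The operator's best payoff for a given $h$ is
\[
J(h)=F(ah)+\delta F(\omega h).
\]
It is optimal to take $\gamma=0$ and whichever $h\in\{0,B/a,B/\omega\}$ has the largest $J(h)$. If the optimal payoff is positive, every optimal contract is of this form.
\item For $\gamma=0$ and $h=B/\omega$, her best payoff is attained in an equilibrium with efforts $(\bar x,x^*)$ if $\omega<1$, and $(x^*,x^*)$ if $\omega=1$.
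\item In that equilibrium,
\[
p_1=\frac\omega a,\quad p_2=1,\quad q_1=1-\frac{\omega C}{aB},\quad q_2=1-\frac CB .
\]
\end{enumerate}
\end{thm}
\begin{proof}
The proof is in the Appendix.
\end{proof}

The conditions $\omega>0$ and $B>C$ are already implicit in (A). The first is needed to define $h=B/\omega$. The second is the requirement $\omega h>C$ of~\cite[Proposition~2]{source} at this $h$.

\subsubsection{When the contract of~\cite{source} is optimal}
The three candidates correspond to Cases I, II, and IV in~\cite{source}. Comparing them determines when (A) is true.

\begin{cor}\label{cor:iff}
Let $B>\max\{C,\sqrt{C\bar S}\}$. For $\omega=1$, statement (A) holds if and only if $\pi\ge0$. For $0<\omega<1$, it holds if and only if
\begin{equation}\label{eq:iff}
\phi(aB/\omega)+\delta\pi\ \ge\ \max\{0,\ \pi+\delta F(\omega B/a)\}.
\end{equation}
The left side is negative, so that (A) fails, whenever $(1+\delta)\omega\bar S\le B$.
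\end{cor}
\begin{proof}
For $\omega=1$, the candidates yield $0$ and $(1+\delta)\pi$. For $\omega<1$, inequality \eqref{eq:iff} reads $J(B/\omega)\ge\max\{J(0),J(B/a)\}$. Since $a\ge1$ and $\pi<\bar S$, its left side is less than $(1+\delta)\bar S-B/\omega$.
\end{proof}

\begin{example}
Let $S(x)=\sqrt x$, $\bar x=4$, $b=1$, and $C=1/10$. Then $B=4$ and $\bar S=2$, so the hypotheses of (A) hold. Moreover, $x^*=W=1/4$ and $\pi=23/160$. For every $\omega\in(0,1)$ and $\delta\in(0,1]$, Corollary~\ref{cor:iff} shows that $h=B/\omega$ gives the operator a negative payoff. The choice $h=B/a$ gives her at least $\pi-\delta C\ge7/160$.
\end{example}

\begin{example}
Let $S(x)=4\sqrt x$, $\bar x=9$, and $b=C=\delta=1$, so that $\pi=23/9$. For $\omega=18/19$, we have $\phi(aB/\omega)=\phi(10)=4/5$, and (A) holds. For $\omega=9/11$, we have $J(B/\omega)=\phi(13)+\pi=74/117$, whereas $J(B/a)\ge\pi-1=14/9$. Thus (A) can fail even when its contract is profitable.
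\end{example}

The reason for the failure is visible in \eqref{eq:split}. Effort at the second stage requires $\omega h\ge B$. Full effort at the first stage is then paid at least $aB/\omega$, which grows without bound as $\omega$ decreases. At some point, the operator prefers to give up effort at the second stage.

\subsubsection{The optimal reputation weight}
We now prove statement (B). Part (i) below uses only \eqref{eq:split}. Part (ii) adds the optimal payoff and says when the advantage is strict.

\begin{thm}\label{thm:weight}
\begin{enumerate}[(i)]
\item For any $C>0$, any contract, and any of its equilibria, some contract with $\omega=1$ has an equilibrium that gives the operator at least as much.
\item If $B>\sqrt{C\bar S}$, her optimal payoff is $(1+\delta)\max\{\pi,0\}$, and it is attained with $\omega=1$. If also $\pi>0$, every contract with $\omega<1$ gives her strictly less.
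\end{enumerate}
\end{thm}
\begin{proof}
(i) Her payoff is $u_1+\delta u_2$, where $u_1$ and $u_2$ are her payoffs in the two one-stage games. Let $\Gamma(H,G)$ be the game with the larger payoff. Under the contract $(1,H,G)$, both stages are this game. Playing its equilibrium twice gives her $(1+\delta)\max\{u_1,u_2\}\ge u_1+\delta u_2$.

(ii) Let $B>C$. By \eqref{eq:mono}, no stage is worth more than $\max\{\pi,0\}$, and one of the contracts $(1,B,0)$ and $(1,0,0)$ achieves this at both stages. If $\pi>0$, then $B$ is the only maximizer of $F$. Optimality then forces $ah=\omega h=B$, and so $\omega=1$.

If $B\le C$, then $\pi<0$ and $\bar S<B^2/C\le C$. A stage with $p>0$ pays her at most $\bar S-C<0$, and a stage with $p=0$ produces no effort. No stage is worth more than zero, so $(1,0,0)$ is optimal.
\end{proof}

When $\pi\le0$ in part (ii), all weights tie at zero, because $h=\gamma=0$ is always available. The condition $\pi>0$ is therefore necessary for a strict advantage.

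\section{Conclusion}\label{sec:conclusion}

In the model of~\cite{source}, the reputation weight only rescales the payments in two separate inspection games. This shows directly that instant payments are optimal. Under the hypotheses of~\cite{source}, it also reduces the design problem for a given positive weight to a comparison of three numbers. The contract proposed there gives one of these numbers, but not always the largest.

Our results rely on payments that are linear in the scores and on play that does not depend on history. They do not cover nonlinear reputation rules, or equilibria in which the first-stage outcome determines how the second stage is played. In either case the stages need not separate, and these are natural settings in which to look for a benefit from reputation.

\section*{Appendix}

\textit{Proof of Proposition~\ref{pro:stage}}: By Table~\ref{t:game}, the sensor's payoffs from $T$ and $NT$ are, respectively,
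\begin{equation}\label{eq:sensor}
(H-B)\,x/\bar x+pG\qquad\text{and}\qquad(1-p)H .
\end{equation}
Hence $x=0$ if $H<B$, $x=\bar x$ if $H>B$, and every $x$ is optimal if $H=B$. The operator's payoffs from $V$ and $NV$ are
\begin{align*}
u_V&=q\,(S(x)-r-G)-C,\\
u_{NV}&=q\,(S(x)-r+H)-H .
\end{align*}
Let $u$ be her equilibrium payoff. If $H=0$, then $x=0$ and $u\le0=F(0)$, so let $H>0$.

If $p=0$, then \eqref{eq:sensor} forces $q=0$, so $u=-H$. This requires $-H\ge u_V=-C$. Hence $H\le C<B$ and $u=F(H)$.

If $p>0$, then $u=u_V\ge u_{NV}$, which gives
\begin{equation}\label{eq:q}
q\le\frac{H-C}{H+G}\le1-\frac CH .
\end{equation}
\begin{itemize}
\item If $H<B$, then $x=0$ and $u=u_V\le-C\le F(H)$.
\item If $H=B$, then $r=bx$ and $u=u_V\le qW-C\le\pi$.
\item If $H>B$, then $NT$ is a best response because $q<1$, so $(1-p)H\ge H-B>0$. Thus $p<1$, and $u=u_{NV}=q\bar S-H\le\phi(H)$.
\end{itemize}
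If $G>0$ and $H\ge B$, the second inequality in \eqref{eq:q} is strict. When $W>0$, so are the last two bounds, because $\bar S\ge W$.

Now let $G=0$. For $H\ge B$, the profile \eqref{eq:pq} makes both payoffs in \eqref{eq:sensor} equal to $H-B$, and it gives $u_V=u_{NV}=F(H)$. It is therefore an equilibrium attaining the bound. For $H<B$, take $x=q=0$, with $p=1$ if $H>C$ and $p=0$ otherwise. Then $NT$ is a best response by \eqref{eq:sensor}, and the operator obtains the larger of $u_V=-C$ and $u_{NV}=-H$, which is $F(H)$. \hfill$\blacksquare$

\vspace{0.3cm}

\textit{Proof of Theorem~\ref{thm:fixed}}: By \eqref{eq:split} and Proposition~\ref{pro:stage}, the operator's payoff is at most $J(h)$, and $\gamma=0$ attains this bound. Consider the intervals
\[
[0,B/a),\qquad[B/a,B/\omega),\qquad[B/\omega,\infty),
\]
the second of which is empty when $\omega=1$. As $h$ ranges over one of them, each of $ah$ and $\omega h$ stays within $[0,B)$ or within $[B,\infty)$. By \eqref{eq:mono}, $J$ is nonincreasing on the first interval and strictly decreasing on the other two. It is therefore maximized at a left endpoint.

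A positive payoff requires $ah\ge B$ and $\pi>0$, hence $W>0$. In that case the strict decrease rules out every other $h$, and the strict bound in Proposition~\ref{pro:stage} rules out $\gamma>0$. This proves (i).

Parts (ii) and (iii) are \eqref{eq:pq}, with $H=aB/\omega$ at the first stage and $H=B$ at the second. \hfill$\blacksquare$

\end{document}
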